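# Exponential Step Size Limits for Resilient Nash Equilibrium Seeking with Local Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient Nash equilibrium (NE) seeking algorithms filter the estimates received from neighbours, so that up to $D$ false messages are harmless, and then take a gradient step. The guarantee of Gadjov and Pavel for their trimming algorithm requires a step size that is exponentially small in the number of agents $N$. In this paper, we show that such a restriction is necessary. For each $D\ge1$ we construct a quadratic potential game with condition number arbitrarily close to one, and an undirected network of bounded degree with no adversary, on which the iterates diverge for every constant step size above an exponentially small threshold. Plain averaging converges on the same network with a step size of order $N^{-3}$. The divergence persists for every monotone filter that is safe against $D$ outliers and either treats high and low values symmetrically, or is fixed, common to the agents, and independent of units and origin. For scalar actions, we also find the worst-case step size limit over all admissible networks, up to a factor $O(N)$. It is $2^{-N}$ for the best such filter, and $(\eta/(1-\eta))^N$ for trimming with arbitrary weights of at least $\eta\le 1/(2D+3)$.

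## I. Introduction

Distributed NE seeking is a standard way to coordinate self-interested agents in power, traffic and communication networks. In the *partial-decision information* setting, each agent estimates the actions it cannot see from the messages of its neighbours. If all messages are honest, averaging followed by a gradient step converges geometrically in strongly monotone games [2], [3].

Gadjov and Pavel [1] allow some messages to be false. Their agents observe a few actions directly and estimate the others by discarding extreme messages and averaging the rest. The algorithm converges to the exact NE, but the certified step size is of order at most $(\eta/2)^{2N}$, where $\eta$ is a lower bound on the averaging weights. The authors attribute this to a worst-case treatment of graph switching, and use a much larger step in simulation. This leaves open whether a sharper analysis, a well-behaved network or a better filter would remove the restriction.

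In the consensus literature, trimming goes back to [4] and was extended to incomplete graphs in [5], [6]. The bound in [6] on the convergence time is also exponential. Exponential lower bounds are known for linear averaging on directed graphs [7], [8], but on a fixed undirected graph equal-neighbour averaging takes polynomial time. A quadratic lower bound for smooth nonlinear averaging is given in [9], and tight contraction bounds for dynamic networks in [10]. These results do not involve a game, so slow mixing only delays convergence.

In the optimization literature, resilient methods converge to a region around the minimizer [11], [12]. It is classical that outdated information can destabilize a gradient iteration [13]. More recently, [14] showed that non-affine aggregation of gradients fails to preserve monotonicity. That mechanism is different from the one studied here, where only estimates of actions are filtered and the graph is fixed.

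*Contributions.* We show that filtering alone makes gradient play unstable unless the step size is exponentially small (Theorem 1). One game and one undirected, adversary-free network defeat the algorithm of [1] and all filters in the two classes of Section III, which contain the median, the trimmed mean and the trimmed midpoint. Varying the step size does not help: no progress is made for exponentially many rounds. We then improve the sufficient step size of [1] (Theorem 2) and prove a matching upper limit, which gives the exact base of the exponential (Theorem 3). To our knowledge these are the first such limits for resilient NE seeking. The results are asymptotic in $N$, and the constants are large.

Section II formulates the problem and Section III introduces the filters. Section IV constructs the game and the networks, Section V contains the analysis, and Section VI concludes.

### A. Notation and Terminology

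We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The entries of $y\in\mathbb R^d$ in increasing order are $y_{(1)},\dots,y_{(d)}$. In a list of messages, $h^{[j]}$ denotes $j$ copies of $h$. To *join* two sets of nodes is to add all undirected edges between them. Throughout, $D\ge1$ and $\varepsilon\in(0,1)$ are fixed, and $r=2D+1$.

## II. Problem Formulation

Each agent $i\in\mathcal N=\{1,\dots,N\}$ has an action $x_i\in\mathbb R$ and a cost $J_i(x)$. The agents are split into a truthful set $\mathcal T$ and an adversarial set $\mathcal A$. Messages travel over a communication graph $\mathcal G_c$. An observation graph $\mathcal G_o$ specifies which actions each agent sees directly, and every agent observes itself.

Agent $i$ stores an estimate $\mathbf x^i_m$ of each action $x_m$, with $\mathbf x^i_i=x_i$. A truthful agent transmits its estimates, while an adversarial agent transmits anything. If $y^i_m[k]$ lists the messages about $x_m$ that a truthful agent $i$ receives in round $k$, its update is

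$$
\mathbf v^i_m[k]=\begin{cases}x_m[k] & \text{if } i \text{ observes } m,\\ f\big(\mathbf x^i_m[k];\,y^i_m[k]\big) & \text{otherwise,}\end{cases}\tag{1}
$$

$$
x_i[k+1]=x_i[k]-\alpha\,\frac{\partial J_i}{\partial x_i}(\mathbf v^i[k]),\qquad \mathbf x^i_m[k+1]=\mathbf v^i_m[k]\quad(m\neq i).\tag{2}
$$

We call $f$ a *filter*, and a rule for choosing the filters a *scheme*. The assumptions are those of [1].

**Assumption 1.** Each $J_i$ is continuously differentiable and convex in $x_i$. The map $F=(\partial J_i/\partial x_i)_{i\in\mathcal N}$ is $\mu$-strongly monotone and $L$-Lipschitz. Its unique zero $x^*$ is the NE.

**Assumption 2.** Each truthful agent has at least $r$ in-neighbours in $\mathcal G_c$, at most $D$ of which are adversarial.

**Assumption 3.** Each adversarial agent $i$ follows (2) with $\mathbf v^i_i=x_i$. Every other entry of $\mathbf v^i$ is the true action or a convex combination of truthful estimates of it.

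**Assumption 4.** For every $m$ and every $S\subsetneq\mathcal N$ containing the observers of $m$, some agent outside $S$ has at least $r$ in-neighbours in $S$.

A network $(\mathcal G_c,\mathcal G_o,\mathcal A)$ is *admissible* if Assumptions 2 and 4 hold.

**Definition 1.** The *critical step size* $\alpha_N^*$ of a scheme is the supremum of all $\bar\alpha\ge0$ such that $x[k]\to x^*$ whenever $0<\alpha<\bar\alpha$. Convergence is required for every $N$-agent game with $\mu=1-\varepsilon$ and $L=1+\varepsilon$, every admissible network, every initial condition, and all adversaries satisfying Assumption 3.

With full information, every $\alpha<2\mu/L^2$ works, whatever $N$ is.

---

**Objective:** Determine how $\alpha_N^*$ decays with $N$ for the algorithm of [1], and how much is gained by changing its filter.

---

## III. Safe, Unbiased, and Stationary Filters

In this section we define the schemes under study and derive the inequalities used in the lower bounds.

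**Definition 2.** A filter $f(z;y_1,\dots,y_d)$, $d\ge r$, is *safe* if, for every choice of $d-D$ messages, its output lies in the convex hull of $z$ and those messages. It is *monotone* if it is symmetric in the messages and nondecreasing in every argument. Its *mirror image* is $\tilde f(z;y)=-f(-z;-y)$.

**Definition 3.** We consider three kinds of scheme.

- *Trimming*, the scheme of [1]. Among the messages larger than $z$, discard the $D$ largest, or all of them if there are fewer. Do the same from below. Output a weighted average of $z$ and the retained messages, with all weights at least a floor $\eta>0$.
- *Unbiased schemes.* Each filter used is safe, monotone, and satisfies $f(2c-z;2c\mathbf 1-y)=2c-f(z;y)$ for all $c$. The filter may depend on the agent, the round and the entire history.
- *Stationary schemes.* All agents of the same in-degree always use the same filter. It is safe, monotone, and satisfies $f(\lambda z+c;\lambda y+c\mathbf 1)=\lambda f(z;y)+c$ for all $\lambda>0$ and all $c$.

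Trimming is safe, since at most $D$ messages exceed the hull in Definition 2 and all of them are discarded, and likewise from below. The median, the trimmed and Winsorized means, and the *trimmed midpoint* $\frac12(y_{(D+1)}+y_{(d-D)})$ give schemes that are both unbiased and stationary. Any fixed convex combination of $z,y_{(D+1)},\dots,y_{(d-D)}$ gives a stationary scheme.

**Remark 1.** For a fixed monotone filter that commutes with translations, safety is forced by resilience. Such a filter is continuous. If the truthful estimates are to converge to the true value $0$ while $D$ neighbours keep sending a constant $G$, then $f(0;G^{[D]},0^{[d-D]})=0$. Since $G$ is arbitrary, monotonicity gives safety.

The lower bounds use the following constants.

| Scheme | $\theta_1$ | $\theta_2$ |
|---|---|---|
| unbiased or stationary | $1/2$ | $1/2$ |
| trimming with floor $\eta$ | $1-(3D+2)\eta$ | $\eta/(1-\eta)$ |
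| trimming with equal weights | $5/8$ | not used |

For $\theta_1$ we take $\eta\le1/(4r+1)$, and for $\theta_2$ we take $\eta\le1/(2D+3)$. These conditions are needed for weights to exist at the in-degrees considered next, because nothing is discarded when all inputs are equal. In particular, $\theta_1\ge1/2$.

**Lemma 1.** Each of the following holds for all $\ell<h\le H$. For each part, a stationary scheme may first have to be replaced by its mirror image.

(a) Let $d=4r$ and $c=\ell+\theta_1(h-\ell)$. If $z\le c$, half of the messages are at most $\ell$, and the others are at most $h$, then the output is at most $c$.

(b) Let $d=2D+2$ and $c=\ell+\theta_2(h-\ell)$. There is $G<0$ with the following property. Suppose that $0\le z\le c$, that $D$ messages are at most $G$, and that the others are nonnegative and bounded above by $\ell,h,H^{[D]}$ respectively. Then the output is at most $c$. For trimming, this part refers to the rule that gives weight $\eta$ to every retained value except one smallest value, which receives the remainder.

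*Proof.* *Unbiased schemes.* In (b), take any negative $G\le\ell+h-H$. Raise $z$ to $c$, and raise the messages to $(\ell^{[2r]},h^{[2r]})$ in (a) or to $((\ell+h-H)^{[D]},\ell,h,H^{[D]})$ in (b). This does not decrease the output. The new inputs are invariant under reflection about $c$, so their output is $c$.

*Stationary schemes.* Normalize $\ell=-1$ and $h=1$, so that $c=0$. Mirroring negates $f(0;(-1)^{[2r]},1^{[2r]})$, so we may assume this number is nonpositive. Monotonicity gives (a).

For (b), put $g(H,H')=f(0;(-H')^{[D]},-1,1,H^{[D]})$ for $H,H'\ge1$. If for every $H$ some $H'$ has $g(H,H')\le0$, monotonicity gives (b). Otherwise there is $H_0$ with $g(H_0,H')>0$ for all $H'$. The mirror image then has $\tilde g(H,H_0)=-g(H_0,H)<0$ for all $H$, so it satisfies (b).

*Trimming.* In (a), if a message that is at most $\ell$ is discarded from above, then every retained value is at most $\ell$. Otherwise at least $2r-D=3D+2$ such messages are retained. Their total weight is at least $(3D+2)\eta$, and with equal weights it is at least $(3D+2)/(4r+1)\ge3/8$. All other retained values are at most $h$, which proves (a).

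In (b), take $G=-1$. The $D$ negative messages are discarded. The two smallest remaining messages $y\le y'$ satisfy $y\le\ell$ and $y'\le h$. If $y'\le z$, every retained value is at most $z\le c$. Otherwise exactly $z,y,y'$ are retained, and the output is at most $(1-2\eta)\ell+\eta h+\eta c=c$. ∎

## IV. Proposed Game and Networks

The game is nearly decoupled, but this is due to a cancellation between observed and estimated actions. The networks prevent the estimates from keeping up.

Fix a prime $q\ge127$ with $3\sqrt q/(q-1)\le\varepsilon$. We call $q^2$ of the agents *active* and index them by $\mathcal P=\mathbb F_q^2$. Let $B_{ij}=1$ if $i_2+j_2=i_1j_1$, and $B_{ij}=0$ otherwise. This is an affine form of the classical graph without four-cycles [15]. Define

$$
Q=I-\frac3qB+\frac{3}{q(q-1)}\big(\mathbf 1\mathbf 1^T-B\big).
$$

An active agent has cost $J_i=\frac12Q_{ii}x_i^2+x_i\sum_{j\in\mathcal P\setminus\{i\}}Q_{ij}x_j$. Every other agent has cost $x_i^2/2$. This is a potential game with $x^*=0$. In both networks, an active agent $i$ observes another active agent $j$ exactly when $B_{ij}=1$.

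**Lemma 2.** The matrix $B$ is symmetric with $B\mathbf 1=q\mathbf 1$, any two distinct rows share at most one nonzero position, and $\|B\xi\|\le\sqrt q\|\xi\|$ for $\xi\perp\mathbf 1$. The game satisfies Assumption 1 with $\mu=1-\varepsilon$ and $L=1+\varepsilon$.

*Proof.* Each row has one nonzero entry for each value of $j_1$. A position $j$ shared by rows $i\ne i'$ satisfies $i_2-i_2'=(i_1-i_1')j_1$. There is one such position if $i_1\neq i_1'$, and none otherwise. Hence $B^2=qI+\mathbf 1\mathbf 1^T-I_q\otimes\mathbf 1_q\mathbf 1_q^T$, which is at most $qI$ on $\mathbf 1^\perp$. Finally, $Q\mathbf 1=\mathbf 1$, and $Q=I-3B/(q-1)$ on $\mathbf 1^\perp$. ∎

**The undirected network.** Here $\mathcal A=\emptyset$ and $\mathcal G_c=\mathcal G_o$, apart from self-observation. A *layer* is a set of $r$ agents. For $n\ge2$, put $s=r+6(n-1)$ and add the following to the edges among the active agents.

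1. Take layers $U_1,\dots,U_n,K_0,K_1,\dots,K_s$, and join each to the next. Call this sequence the *path*.
2. For each $m\in\mathcal P$, take a layer $Y_m$ and a set $Z_m$ of $r^2$ agents. Join $Y_m$ to $\{m\}\cup Z_m$. Give each agent of $Z_m$ one neighbour in $U_1$, so that each agent of $U_1$ has $r$ neighbours in $Z_m$.
3. For $j=1,\dots,r$, join the $j$-th agent of every $Y_m$ to $K_j$.
4. For $t=2,\dots,n$, split $U_t$ into groups of sizes $D,D,1$. Join each group to two of the layers $K_{r+1},\dots,K_s$, using each of these layers once.
5. Add a balanced binary tree on $K_0\cup\dots\cup K_s$, and join fewer than $7r$ spare agents to $K_0$.

Without the spare agents there are $q^2(1+r+r^2)+r(7n+r-5)$ agents. Thus every large $N$ is attained, with $n=N/(7r)-O(1)$. The degrees are bounded in terms of $D$ and $q$, and the diameter is $O(\log N)$. For $t\ge2$, each agent of $U_t$ has degree $4r$, with $2r$ neighbours coming from item 4.

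The edges in item 4 act in one direction only. They make up half of the neighbourhood at their $U$-end, but at most $D$ of them meet at their $K$-end, where a safe filter must treat them as possible attacks.

**The directed network.** Besides $\mathcal P$, take a set $\mathcal O$ of $D$ truthful agents, a set $\mathcal A$ of $D$ adversaries, and agents $u_0,\dots,u_{n+1}$. Thus $N=q^2+2D+n+2$.

The agents in $\mathcal O\cup\mathcal A\cup\{u_0\}$ observe everyone, and each has any $r$ other agents as in-neighbours. Everyone observes all agents outside $\mathcal P$. The agents $u_1,\dots,u_{n+1}$ observe no active agent. The remaining in-neighbourhoods are

$$
u_t:\ \mathcal O\cup\mathcal A\cup\{u_{t-1},u_{n+1}\}\quad(1\le t\le n),\qquad u_{n+1}:\ \mathcal O\cup\mathcal A\cup\{u_n\},\qquad i\in\mathcal P:\ \mathcal O\cup\mathcal A\cup\{u_{n+1}\}.
$$

A chain with backward edges is the familiar source of slow linear averaging on directed graphs, cf. [7], [8].

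**Lemma 3.** Both networks are admissible.

*Proof.* Assumption 2 is immediate. For Assumption 4, let $S$ contain the observers of $m$, and suppose that no agent outside $S$ has $r$ in-neighbours in $S$. We show that $S=\mathcal N$.

In the undirected network, every neighbourhood contains a layer of the path or some $Y_j$. If $S$ contains $Y_j$, it contains $Z_j$ and hence $U_1$. So $S$ contains a layer of the path, and therefore the whole path. It then contains every $Y_j$ by item 3, and so every remaining agent.

In the directed network only $m\in\mathcal P$ needs checking. Then $S$ contains $\mathcal O\cup\mathcal A\cup\{u_0\}$, hence $u_1,\dots,u_{n+1}$ in turn, and hence $\mathcal P$. ∎

## V. Divergence and Convergence Analysis

We first show that the estimates lag behind the actions, and then that this lag causes growth. Start with $x_m[0]=1$ for $m\in\mathcal P$, and with all other actions and estimates equal to zero.

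If Lemma 1 requires the mirror image of a scheme, we analyse the mirror image and negate the resulting trajectory. Since $F$ is linear, this gives a trajectory of the original scheme.

Set $\tau=\theta_1^{\,n-1}$ for the undirected network and $\tau=\theta_2^{\,n}$ for the directed one. Define

$$
X[k]=\max_{j\le k,\ m\in\mathcal P}x_m[j],\qquad \ell[k]=\tau\sum_{j<k}X[j].
$$

**Lemma 4.** Consider the undirected network with a scheme from Lemma 1(a), or the directed network with a scheme from Lemma 1(b) and suitable adversarial messages. If all active actions are nonnegative up to round $k$, then

$$
0\le\mathbf v^i_m[k]\le\ell[k+1]\qquad\text{for all } i,m\in\mathcal P \text{ such that } i \text{ does not observe } m.
$$

*Proof.* Fix $m\in\mathcal P$. By safety and induction, all truthful estimates of $x_m$ in round $k$ lie in $[0,X[k]]$, and so do the filter outputs.

*Undirected network.* Call an agent *hot* if it observes $m$ or belongs to $Z_m\cup U_1\cup\dots\cup U_n$, and *cold* otherwise. Each cold agent has at most $D$ hot neighbours outside $U_n$:

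- A cold active agent has at most one, by Lemma 2.
- For $j\ne m$, the only possible one for an agent of $Y_j$ is $j$, and an agent of $Z_j$ has one, in $U_1$.
- An agent of $K_1,\dots,K_r$ has one, in $Y_m$.
- An agent of $K_{r+1},\dots,K_s$ has at most $D$, by item 4.
- The agents of $K_0$ and the spare agents have none.

We claim that

$$
\mathbf x^i_m[k]\le\ell[k]\quad(i\text{ cold}),\qquad \mathbf x^i_m[k]\le\ell[k]+\theta_1^{\,t-1}X[k]\quad(i\in U_t).\tag{3}
$$

This holds at $k=0$, and it always holds for $U_1$. Assume it in round $k$. At a cold agent, the stored estimate and all but $D$ messages are at most $\ell[k]+\tau X[k]=\ell[k+1]$. By safety, so is the output.

At an agent of $U_t$ with $t\ge2$, the $2r$ messages from item 4 are at most $\ell[k]$. The others are at most $h=\ell[k]+\theta_1^{\,t-2}X[k]$. Lemma 1(a) bounds the output by $\ell[k]+\theta_1^{\,t-1}X[k]$. Since $\ell$ and $X$ are nondecreasing, (3) holds in round $k+1$. Active agents that do not observe $m$ are cold, which gives the result.

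*Directed network.* We claim that the estimate at $u_t$ is at most $\ell[k]+\theta_2^{\,t}X[k]$ for $0\le t\le n$, and that the estimates at $u_{n+1}$ and at active non-observers are at most $\ell[k]$. This holds at $k=0$, and it always holds for $u_0$.

In round $k$, the adversaries broadcast the smallest of the $n$ numbers $G$ that Lemma 1(b) provides for

$$
(\ell,h,H)=\big(\ell[k],\ \ell[k]+\theta_2^{\,t-1}X[k],\ \ell[k]+X[k]\big),\qquad t=1,\dots,n.
$$

That lemma then preserves the bound at $u_1,\dots,u_n$. At $u_{n+1}$ and at the active non-observers, apply safety with the messages from $\mathcal O$ left out. The output is at most $\ell[k]+\tau X[k]=\ell[k+1]$. ∎

Let $a[k]$ be the mean of the active actions, so that $a[0]=1$.

**Lemma 5.** In the setting of Lemma 4, the following hold.

(a) If $2q^2\tau\le\min\{1,\alpha\}$, then $a[k]\ge(1+\frac32\alpha)^k$ for all $k$.

(b) For any sequence of step sizes $\alpha_k\ge0$, we have $a[k]\ge1$ for all $k\le1/(q^2\tau)$.

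*Proof.* Write the vector of active actions as $a\mathbf 1+\xi$ with $\xi\perp\mathbf 1$. We prove by induction that

$$
\|\xi[k]\|\le\tfrac12a[k],\qquad a[k]\ge\big(1+\tfrac32\alpha_{k-1}\big)a[k-1].\tag{4}
$$

The first inequality holds at $k=0$. Suppose that (4) holds up to round $k$. Then the active actions have been positive, and $X[j]\le\frac32a[j]$ for $j\le k$. Moreover,

$$
\tau\sum_{j\le k}a[j]\le a[k]/q^2 .
$$

In case (a) this follows from $\sum_{j\le k}a[j]\le(1+\frac{2}{3\alpha})a[k]$. In case (b) it follows from $k+1\le1/(q^2\tau)$. Dropping the index $k$, Lemma 4 shows that each estimate $\mathbf v^i_m$ of an unobserved active action lies in $[0,3a/(2q^2)]$.

For $i\in\mathcal P$, let $\sigma_i$ be the average of $\mathbf v^i_j$ over the $q(q-1)$ indices $j$ with $B_{ij}=0$. Only the term $j=i$, if present, is observed, and it is at most $3a/2$. Hence

$$
0\le\sigma_i\le\frac{3a}{2q^2}+\frac{3a}{2q(q-1)}\le\frac{4a}{q^2},\qquad\|\sigma\|\le\frac{4a}q .
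$$

On $\mathcal P$, the update (2) reads $x^+=(1-\alpha)x+\frac{3\alpha}{q}Bx-3\alpha\sigma$. Taking the mean gives

$$
a^+\ge\big(1+2\alpha-12\alpha/q^2\big)a\ge\big(1+\tfrac32\alpha\big)a .
$$

Projecting onto $\mathbf 1^\perp$ and using Lemma 2 and $|1-\alpha|\le1+\alpha$ gives

$$
\|\xi^+\|\le\frac a2\Big[1+\alpha\Big(1+\frac3{\sqrt q}+\frac{24}q\Big)\Big]\le\frac a2\big(1+\tfrac32\alpha\big)\le\frac{a^+}2 ,
$$

because $3/\sqrt q+24/q\le\frac12$ for $q\ge127$. This proves (4) in round $k+1$. ∎

**Theorem 1.** There is a constant $C=C(D,\varepsilon)$ with the following property. For every $N\ge C$ there are a quadratic potential game with $\mu=1-\varepsilon$, $L=1+\varepsilon$, and an admissible undirected network with $\mathcal G_c=\mathcal G_o$, $\mathcal A=\emptyset$, degrees at most $C$ and diameter at most $C\log N$, such that the following holds.

Take any trimming, unbiased or stationary scheme, and suppose that

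$$
\delta:=C\,\theta_1^{\,N/(14D+7)}\le1 .
$$

Then there is an initial condition with $x[0]\ne x^*$ such that:

(a) for every constant step size $\alpha\ge\delta$ and all $k$,
$$
\|x[k]-x^*\|\ge\big(1+\tfrac32\alpha\big)^k\|x[0]-x^*\|;
$$

(b) for every sequence of step sizes $\alpha_k\ge0$, we have $\|x[k]-x^*\|\ge\|x[0]-x^*\|$ for all $k\le1/\delta$.

*Proof.* Use the game and the undirected network of Section IV, which satisfy the assumptions by Lemmas 2 and 3. Since $n=N/(7r)-O(1)$ and $\theta_1\ge\frac12$, we can choose $C$ so that $\delta\ge2q^2\tau$. Now apply Lemma 5, noting that $x^*=0$, $\|x[0]\|=q$ and $\|x[k]\|\ge q\,a[k]$. ∎

**Remark 2.** Part (b) covers diminishing step sizes. Since $\alpha_k=0$ is allowed, it also covers running many filtering rounds between gradient steps.

We now turn to sufficient step sizes. Let $\nu=N$ in general, and $\nu=\lceil N/(D+1)\rceil$ if $\mathcal A=\emptyset$.

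**Lemma 6.** On an admissible network, use the trimmed midpoint and set $\theta=\frac12$, or use trimming with floor $\eta\le\frac13$ and set $\theta=\eta/(1-\eta)$. Let $\bar b=8\theta^{-\nu}$. For each $m$ there are numbers $b^i_m\in[2,\bar b]$, $i\in\mathcal T$, such that for all $k$ and $E\ge0$,

$$
|\mathbf x^j_m[k]-x_m[k]|\le b^j_mE\ \ \ \forall j\in\mathcal T\quad\Longrightarrow\quad|\mathbf v^i_m[k]-x_m[k]|\le(b^i_m-2)E\ \ \ \forall i\in\mathcal T .
$$

The proof is given in the Appendix.

**Theorem 2.** Under Assumptions 1–4, use either scheme of Lemma 6 with

$$
0<\alpha\le\frac{\mu\,\theta^{\nu}}{64L^2N}.
$$

Then for every initial condition there is $R$ such that $\|x[k]-x^*\|\le R(1-\alpha\mu/4)^k$ for all $k$. The truthful estimates converge to $x^*$ at the same rate.

*Proof.* The step size condition is $\alpha\le\mu/(8L^2N\bar b)$. Put $R_k=R(1-\alpha\mu/4)^k$ and $E_k=\mu R_k/(4LN\bar b)$. We show by induction that

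$$
\|x[k]-x^*\|\le R_k,\qquad|\mathbf x^i_m[k]-x_m[k]|\le b^i_mE_k\quad(i\in\mathcal T,\ m\in\mathcal N).
$$

This holds at $k=0$ if $R$ is large. Assume it in round $k$. By Lemma 6 and Assumption 3, every $\mathbf v^i_m[k]$ is within $\bar bE_k$ of $x_m[k]$. Each partial gradient in (2) therefore has error at most $L\sqrt N\,\bar bE_k$, and the vector of errors has norm at most $LN\bar bE_k=\mu R_k/4$.

Since $\alpha\le\mu/L^2$, the exact step $x\mapsto x-\alpha F(x)$ contracts by the factor $\sqrt{1-2\alpha\mu+\alpha^2L^2}\le1-\alpha\mu/2$. Hence $\|x[k+1]-x^*\|\le R_{k+1}$.

Each action moves by at most $\alpha(L+\mu/4)R_k\le2\alpha LR_k\le E_k$. For truthful $i\ne m$, Lemma 6 now gives

$$
|\mathbf x^i_m[k+1]-x_m[k+1]|\le(b^i_m-1)E_k\le b^i_m(1-1/\bar b)E_k\le b^i_mE_{k+1},
$$

where the last step uses $\alpha\mu/4\le1/\bar b$. For $i=m$ the error is zero. ∎

**Remark 3.** The proof uses only the conclusion of Lemma 6. Consider plain averaging over closed neighbourhoods on the network of Theorem 1. That conclusion then holds with $b^i_m=2+2T^i_m$, where $T^i_m$ is the expected time for the corresponding random walk from $i$ to reach an observer of $m$. On a connected undirected graph of bounded degree, $T^i_m=O(N^2)$ by the commute time identity [16]. Plain averaging therefore converges with a step size of order $N^{-3}$, and the exponential loss in Theorem 1 is due to the filter.

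**Theorem 3.** For fixed $D$, $\varepsilon$ and $\eta$, there is $C$ such that the following hold for all large $N$.

(a) Every unbiased or stationary scheme has $\alpha_N^*\le C\,2^{-N}$, and the trimmed midpoint has $\alpha_N^*\ge2^{-N}/(CN)$.

(b) For trimming with floor $\eta\le1/(2D+3)$, with convergence required for every choice of weights,
$$
\frac1{CN}\Big(\frac\eta{1-\eta}\Big)^N\le\alpha_N^*\le C\Big(\frac\eta{1-\eta}\Big)^N .
$$

(c) If Definition 1 is restricted to networks with $\mathcal A=\emptyset$, every unbiased or stationary scheme has $\alpha_N^*\le C\,2^{-N/(14D+7)}$, and the trimmed midpoint has $\alpha_N^*\ge2^{-N/(D+1)}/(CN)$.

*Proof.* All lower bounds on $\alpha^*_N$ follow from Theorem 2, and the upper bound in (c) follows from Theorem 1. For (a) and (b), use the directed network. Its adversaries observe everyone and follow (2), so Assumption 3 holds. For large $N$, Lemma 5(a) gives divergence whenever $\alpha\ge2q^2\theta_2^{\,n}$, where $n=N-q^2-2D-2$. ∎

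**Remark 4.** The matrix condition in [1, Thm. 1] forces $\alpha<2\mu/(\bar pL)^2$, where the constant $\bar p$ of that paper is at least $4N(2/\eta)^{N-1}$ for $N\ge3$. Part (b) thus improves the base of the exponential from $\eta^2/4$ to $\eta/(1-\eta)$, and shows that no further improvement is possible.

**Remark 5.** These limits concern the iteration (1)–(2) with the schemes of Definition 3, and are not limits for all algorithms. Under the same graph condition, certified propagation relays exact values in at most $N$ rounds [17]. Filters that are both biased and time-varying can also avoid the lag. By the ordering in the Appendix, $N$ rounds of $\max\{z,y_{(d-D)}\}$ raise all truthful estimates of a constant action to at least its value. A further $N$ rounds of $\min\{z,y_{(D+1)}\}$ then make them exact.

## VI. Conclusion

We studied the step sizes allowed by resilient NE seeking with local filtering. For trimming and for all unbiased or stationary schemes, an exponentially small step size is necessary even in a nearly decoupled potential game, on an undirected network of bounded degree, with every agent truthful. Over all admissible networks we determined the exact base of the exponential, and the trimmed midpoint is optimal among unbiased and stationary schemes up to a factor $O(N)$. Two questions remain: the exact base for adversary-free undirected networks, and whether Theorem 1 extends to general non-monotone filters.

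## Appendix

### Proof of Lemma 6

Fix $m$, and let $\mathcal T_0$ be the set of its truthful observers. By Assumption 4, the non-observers can be ordered so that each has $2D+1$ in-neighbours among the observers and its predecessors.

We split the truthful non-observers into groups $\mathcal T_1,\dots,\mathcal T_\nu$, some possibly empty, so that each agent has $D+1$ truthful in-neighbours in earlier groups. In general we take singletons in the above order, and Assumption 2 gives the property. If $\mathcal A=\emptyset$, we take consecutive blocks of $D+1$ agents, since at most $D$ predecessors of an agent lie in its own block.

Let $(\beta,\gamma)=(\frac12,0)$ for the midpoint and $(\beta,\gamma)=(\eta,\eta)$ for trimming. Then $\theta=\beta/(1-\gamma)\le\frac12$. Suppose that $\ell\le c\le h$ and $z\le c$, that at least $D+1$ messages are at most $\ell$, and that all but $D$ messages are at most $h$. We claim that

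$$
f(z;y)\le\beta\ell+\gamma c+(1-\beta-\gamma)h.\tag{5}
$$

For the midpoint this holds because $y_{(D+1)}\le\ell$ and $y_{(d-D)}\le h$. For trimming, all retained values are at most $h$. If a message that is at most $\ell$ is retained, then it and $z$ each have weight at least $\eta$, which gives (5). Otherwise one of these $D+1$ messages is discarded from above, so the output is at most $\ell$.

Define $g_\nu=0$ and $g_{t-1}=g_t/\theta+2/\beta$, and put $b_t=2+g_0-g_t$. Then $2=b_0<b_1<\dots<b_\nu$ and

$$
g_0=\frac2\beta\sum_{j<\nu}\theta^{-j}\le\frac{4}{1-\gamma}\,\theta^{-\nu}\le6\,\theta^{-\nu},
$$

so $b_\nu\le\bar b$. The recursion also gives

$$
\beta b_{t-1}+\gamma b_t+(1-\beta-\gamma)b_\nu=b_\nu-\beta g_{t-1}-\gamma g_t=b_t-2 .
$$

Set $b^i_m=b_t$ for $i\in\mathcal T_t$. Observers have $\mathbf v^i_m[k]=x_m[k]$, as required. For $i\in\mathcal T_t$ with $t\ge1$, apply (5) with

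$$
\ell=x_m[k]+b_{t-1}E,\qquad c=x_m[k]+b_tE,\qquad h=x_m[k]+b_\nu E .
$$

This yields $\mathbf v^i_m[k]-x_m[k]\le(b_t-2)E$. The mirror image of either filter is of the same kind, so the lower bound follows by negating all values. ∎
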